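# Minimax-Optimal Long-Horizon Planning in Tree Search through Transport Regularization of the State Occupancy Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume-MCTS regularizes the state occupancy measure of a search tree with an $f$-divergence, and so inherits the fast exploration of Rapidly-exploring Random Trees (RRT). We show that it can nevertheless need exponentially many expansions in the horizon to find a near-optimal plan, even with the exact value function. Replacing the divergence with a quadratic transport cost removes this obstacle. The resulting search, *Transport-MCTS*, changes only the selection step of RRT and has no tuning parameters. With $d$ state dimensions, $m$ action dimensions and horizon $H$, it finds an $\varepsilon$-optimal plan in $O\big(H(H/\varepsilon)^{(d+m)/2}\big)$ simulator calls, provided the problem is smooth and stabilizable in a tube around one optimal plan. Nothing is assumed outside the tube. We prove a matching lower bound for all planners. The analysis also shows that the existing planner AO-RRT attains the optimal exponent, and it gives polynomial rates for plans that touch constraints and for continuous-time problems.

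## 1 Introduction

Monte Carlo tree search (MCTS) uses rewards to direct its effort, but explores long horizons poorly. Sampling-based motion planning (SBMP) explores well, but is slow to improve its paths. Schramm and Boularias (2024) proposed to combine the two in one objective: the expected value of the expanded node, minus a divergence between the tree's state occupancy measure and the uniform distribution. They bounded the time that their algorithm, Volume-MCTS, takes to *reach* a region. This leaves open the question that motivates the objective. Can such a search also find a *near-optimal plan* efficiently, and how efficient can any search be?

We answer this question for deterministic problems. The answer depends on the regularizer. An $f$-divergence rescales the mass of each Voronoi cell, whereas a transport cost moves the cell boundaries. With a quadratic cost, the optimal tree policy draws a random state $y$ and expands the nearby node that maximizes

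$$\text{return so far}\;-\;|\text{state}-y|^2/r^2 .$$

The offset between $y$ and a node then acts as a guess at the gradient of the unknown value function. When the guess is close, the value lost in selection is of second order in its error.

This paper makes four contributions. **(1)** We prove that Transport-MCTS needs $O(H(H/\varepsilon)^{(d+m)/2})$ simulator calls, without steering, rewiring, derivatives or a value estimate. **(2)** We prove that no planner improves the dependence on $H$ or $\varepsilon$. We know of no earlier matching bounds for planning by forward propagation. **(3)** We show that Volume-MCTS can need $e^{\Omega(H)}$ expansions on the same class, under every regularization schedule. **(4)** We extend the upper bound to an anytime search, to AO-RRT, to active constraints and to continuous time.

## 2 Definitions

Let $S\subset\mathbb R^d$ and $A\subset\mathbb R^m$ be bounded state and action spaces of positive volume, with $d,m\ge1$. Let $s_0$ be the start state and $S_{\rm goal}\subseteq S$ the goal, which may be all of $S$. We write $B_r(x)$ for a closed Euclidean ball and $|E|$ for the volume of a set.

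**Planning problems:** Given a time $t$, state $s$ and action $a$, the simulator either declares the transition invalid or returns the next state $\mathcal T_t(s,a)$ and reward $R_t(s,a)$. A *plan* is a valid action sequence from $s_0$ to the goal. Its return $J$ is the sum of its rewards. In a *finite-horizon* problem, plans have exactly $H$ steps. In a *stationary* problem, the simulator ignores $t$ and plans may have any length, as is usual in SBMP.

**Node expansion:** A node $n$ has a state $s(n)$. Its value $\mathcal V(n)$ is the sum of the rewards from the root to $n$. Value estimates are added in Section 5.2. An expansion selects a node from a set called the *pool*, draws an action uniformly from $A$, and calls the simulator once. It adds a child if the transition is valid. Let $J_N$ be the best return of a plan in the tree after $N$ expansions, or $-\infty$ if there is none.

**State occupancy measure:** A tree policy induces a distribution $\mu$ over the node to be expanded, and hence over states. Let $\psi_0$ be the uniform distribution on $S$, and let $\operatorname{Vol}(n)$ be the $\psi_0$-measure of the Voronoi cell of $n$.

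## 3 Background

### 3.1 State Space Regularization

Grill et al. (2020) interpret MCTS as regularized policy optimization. Schramm and Boularias (2024) move the regularizer to the state occupancy measure. With the reverse KL divergence and a nearest-neighbor density estimate, they obtain

$$\mu(n)=\frac{\lambda\operatorname{Vol}(n)}{\alpha-\mathcal V(n)},\tag{1}$$

where $\lambda$ is the regularization coefficient and $\alpha$ normalizes $\mu$. We keep their objective and change the regularizer. Transport costs have been used in policy optimization (Pacchiano et al., 2020; Terpin et al., 2022) and in value backups for planning (Dam et al., 2023; Dam, 2026). Their relation to power diagrams is classical (Aurenhammer et al., 1998).

### 3.2 Sampling-based Motion Planning

Kinodynamic RRT expands the node nearest to a random state (LaValle and Kuffner, 2001). When a steering function is available, asymptotic optimality and convergence rates are known (Karaman and Frazzoli, 2011; Janson et al., 2015). Without steering, SST (Li et al., 2016) and GLC (Paden and Frazzoli, 2020) have asymptotic guarantees, based on favoring the cheapest node in each small region.

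AO-RRT (Hauser and Zhou, 2016) runs RRT in state–cost space. Kleinbort et al. (2020) show that its failure probability decays exponentially at each fixed accuracy. Their proof samples balls of radius $O(\varepsilon)$ in $d+1$ dimensions, so its selection probability is of order $\varepsilon^{d+1}$. Ours is of order $\varepsilon^{d/2}$. We reuse their device of counting successful steps with a binomial variable.

The closest finite-sample result is due to Deshpande and How (2026). For differentially flat systems in continuous time, they obtain a pruned tree of size polynomial in the horizon. Its error is linear in the dispersion of a command set, and their general construction of that set has size exponential in the inverse dispersion.

Selecting nodes by a mixture of cost and distance is an old heuristic (Urmson and Simmons, 2003; Ferguson and Stentz, 2006). Restricting selection to a ball around the sample is the BestNear step of SST. Our rule combines these ideas, and our main contribution is its analysis.

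### 3.3 Monte Carlo Tree Search

Optimistic planning (Hren and Munos, 2008) and POLY-HOOT (Mao et al., 2020) treat different action sequences separately, and their worst-case bounds are not polynomial in the horizon. Sampling whole sequences has exponential cost (Beaudin et al., 2026). Lev-Yehudi and Indelman (2026) address horizon dependence for models with transition densities, which deterministic systems lack.

### 3.4 Max-Plus Methods

Envelopes of quadratics are a standard regularization in analysis (Lasry and Lions, 1986). They also underlie max-plus methods for optimal control (Fleming and McEneaney, 2000; Akian et al., 2008), where their second-order accuracy is known (Gaubert et al., 2011). Those methods use an explicit model and regularity of the value function. Lemma 1 below uses the same geometry to select nodes in a black-box tree.

## 4 Power Diagrams as Regularized Policy Optimization

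Fix a radius $r>0$, and let $M=\max\mathcal V-\min\mathcal V$ over the pool. Define

$$\operatorname{cost}_r(z)=|z|^2/r^2+M\,\mathbf 1[|z|>r].$$

Let $\operatorname{OT}_r(\mu,\psi_0)$ be the infimum of $E[\operatorname{cost}_r(s(n)-y)]$ over couplings of $n\sim\mu$ and $y\sim\psi_0$. This is a scaled squared Wasserstein distance with a surcharge on long moves. Our objective is

$$\mathcal L(\mu)=E_{n\sim\mu}[\mathcal V(n)]-\operatorname{OT}_r(\mu,\psi_0).$$

It needs no density estimator.

### 4.1 Connection to RRT

**Proposition 1.** *Let $n(y)$ maximize $\mathcal V(n)-\operatorname{cost}_r(s(n)-y)$ over the pool, with ties broken by age. For $y\sim\psi_0$, the law of $n(y)$ maximizes $\mathcal L$.*

**Proof:** For every $\mu$ and every coupling, $E[\mathcal V(n)-\operatorname{cost}_r(s(n)-y)]$ is at most the expectation of the pointwise maximum over $n$. The coupling $(n(y),y)$ attains this bound. ∎

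When all values are equal, $n(y)$ is the nearest node, and we recover RRT. Otherwise, apart from the surcharge, the cells form a power diagram in which better nodes take volume from their neighbors.

Suppose a pool node $\ell$ is within $r$ of $y$. Its score is at least $\min\mathcal V-1$, and every node farther than $r$ from $y$ scores strictly less. Hence $n=n(y)$ is also within $r$ of $y$, and in particular

$$|s(n)-s(\ell)|\le3r,\qquad \mathcal V(n)-\frac{|s(n)-y|^2}{r^2}\ \ge\ \mathcal V(\ell)-\frac{|s(\ell)-y|^2}{r^2}.\tag{2}$$

Our proofs use no other property of the selection rule.

### 4.2 Connection to AO-RRT

AO-RRT draws a state $y$ and a value $v$, and selects the node $n$ that minimizes $|s(n)-y|^2+(\mathcal V(n)-v)^2$.

**Proposition 2.** *If $|s(\ell)-y|\le r\le1$ and $v=\mathcal V(\ell)+r^2/2$, then the node selected by AO-RRT satisfies (2).*

**Proof:** Put $g=\mathcal V(n)-\mathcal V(\ell)$. Comparing $n$ with $\ell$ gives

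$$|s(n)-y|^2+(g-r^2/2)^2\le|s(\ell)-y|^2+r^4/4 .$$

Thus $|s(n)-y|\le2r$. Expanding the square gives $r^2g\ge|s(n)-y|^2-|s(\ell)-y|^2$. ∎

### 4.3 Connection to Value Functions

In the next lemma, $U$ stands for a value function that the algorithm does not know.

**Lemma 1.** *Let $\ell$ have state $x$. Suppose that for some $p$ with $|p|\le1/r$,*

$$U(x+z)\ge U(x)+\langle p,z\rangle-\frac{|z|^2}{2r^2}\qquad\text{whenever }|z|\le3r .$$

*Let $|y-x-r^2p/2|\le\zeta\le r/2$. Then $|y-x|\le r$, and any node $n$ with state $x+z$ that satisfies (2) has*

$$\mathcal V(n)+U(x+z)\ \ge\ \mathcal V(\ell)+U(x)+\frac{|z|^2}{4r^2}-\frac{4\zeta^2}{r^2}.$$

**Proof:** Write $y=x+r^2p/2+e$ with $|e|\le\zeta$. Then $|y-x|\le r/2+\zeta\le r$. By (2),

$$\mathcal V(n)-\mathcal V(\ell)\ge\frac{|z|^2-2\langle e,z\rangle}{r^2}-\langle p,z\rangle .$$

When we add the inequality for $U$, the terms $\langle p,z\rangle$ cancel. What remains is at least $(|z|^2/2-2\zeta|z|)/r^2$, and $2\zeta|z|\le|z|^2/4+4\zeta^2$. ∎

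A set of samples of volume proportional to $\eta^{d/2}$ therefore selects nodes whose total value is at most $\eta$ below that of $\ell$. This holds however many other nodes surround $\ell$.

## 5 Transport-MCTS Algorithm

**Algorithm 1: One expansion of Transport-MCTS**

1. Draw an integer $j\ge1$ with probability $\frac1{j(j+1)}$, and set $r=2^{-j}$.
2. Draw $y$ uniformly from $S$.
3. Select the pool node $n$ that maximizes $\mathcal V(n)-\operatorname{cost}_r(s(n)-y)$.
4. Draw $a$ uniformly from $A$, simulate it from $n$, and add the child if it is valid.

In a stationary problem, the pool is the whole tree, and the search can be stopped at any time. In a finite-horizon problem with budget $N=HN_0$, stage $t=0,\dots,H-1$ makes $N_0$ expansions whose pool is the set of nodes of depth $t$. The search stops if this pool is empty. We count simulator calls; selection costs at most a scan of the pool.

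### 5.1 Guarantees

Like the $\delta$-controllability condition of Schramm and Boularias, our assumption concerns one trajectory and its neighborhood.

**Definition 1 (Regular plan).** Let $0<\delta\le1$, $L,\Gamma\ge1$ and $0\le k\le m$. Consider a plan $\tau$ with states $\bar s_0,\dots,\bar s_H$ and actions $\bar a_0,\dots,\bar a_{H-1}$. It is *$(\delta,L,\Gamma,k)$-regular* if, for each $t<H$, we have $B_\delta(\bar s_t)\subseteq S$ and there are maps $\phi_t,F_t,G_t$ on $B_\delta(\bar s_t)\times B_\delta(0)\subset\mathbb R^d\times\mathbb R^m$ with these properties.

1. *Action coordinates.* The map $\phi_t$ is continuous, $\phi_t(\bar s_t,0)=\bar a_t$, and $|\phi_t(s,b)-\phi_t(s,b')|\ge|b-b'|/L$.
2. *Validity.* Let $s$ be reachable (in $t$ steps, for a finite-horizon problem), and let $b_1,\dots,b_k\ge0$. Then $\phi_t(s,b)\in A$ is valid at $s$, with next state $F_t(s,b)$ and reward $G_t(s,b)$. If $t=H-1$, the next state is in the goal.
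3. *Smoothness.* The derivatives of $F_t$ and $G_t$ are bounded by $L$ and are $L$-Lipschitz.
4. *Gain.* Let $\Lambda_t=\partial_sF_t(\bar s_t,0)$. For $0\le u\le t\le H$, let $\Phi_{t,u}=\Lambda_{t-1}\cdots\Lambda_u$, with $\Phi_{u,u}=I$. All row and column sums of the array $\|\Phi_{t,u}\|$ are at most $\Gamma$.

The basic example is a plan with clearance from all constraints, near which the simulator is $C^2$. Take $k=0$ and $\phi_t(s,b)=\bar a_t+K_t(s-\bar s_t)+b$ for any matrices $K_t$. Every such plan is regular for some constants. If bounded $K_t$ make $\|\Phi_{t,u}\|$ decay geometrically, then $\Gamma$ does not depend on $H$.

The parameter $k$ allows contact with obstacles, action limits or the boundary of the goal. Suppose at most $k$ smooth constraints are active at each step, with linearly independent gradients in the action. The inverse function theorem lets us use their values as the first coordinates of $b$.

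The algorithm knows none of these objects. The plan need not be optimal, and the simulator may be discontinuous away from it.

Put $D=d+m+k$. Below, $c>0$ depends only on $\delta,L,\Gamma,d,m,|S|$ and $|A|$. For fixed dimensions, $1/c$ is polynomially bounded in $1/\delta,L,\Gamma,|S|$ and $|A|$. Equation (5) gives its value.

**Theorem 1.** *Let $\tau$ be a regular plan in a finite-horizon problem, and let $\beta\in(0,1)$. With probability at least $1-\beta-He^{-cN/H}$, Transport-MCTS achieves*

$$J_N\ \ge\ J(\tau)-\big(3H+2\ln(1/\beta)\big)\Big(\frac{H}{cN}\Big)^{2/D}.$$

**Proof:** Let $W_t$ be the value of the feedback law $\phi_t(\cdot,0)$. The gain condition makes $W_t$ satisfy Lemma 1 throughout a tube, with constants independent of $H$. Each expansion then has probability at least $c\eta^{D/2}$ of advancing along the tube while losing at most $\eta$ of $\mathcal V+W_t$. Details are in Appendices A.1 and A.2.

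**Corollary 1.** *If an optimal plan is regular and $\varepsilon\le1$, then $N=H\lceil c^{-1}(8H/\varepsilon)^{D/2}\rceil$ expansions find an $\varepsilon$-optimal plan with probability at least $3/4$.*

This follows by taking $\beta=1/8$ and noting that $cN/H\ge8H$.

**Theorem 2.** *Let $\tau$ be a regular plan of length $H$ in a stationary problem. Let $0<\varepsilon\le H$ and $\beta\in(0,1)$.*

*(a) With probability at least $1-\beta$, Transport-MCTS has $J_N\ge J(\tau)-\varepsilon$ once*

$$N\ge c^{-1}\big(2H+8\ln(1/\beta)\big)(H/\varepsilon)^{D/2}.$$

*(b) Suppose rewards are nonpositive. Let AO-RRT draw $v$ uniformly from $[-v_{\max},1]$, where $v_{\max}\ge(L+1)H-J(\tau)$. It satisfies the same bound with $c'/v_{\max}$ in place of $c$, where $c'>0$ depends on the same quantities as $c$.*

**Proof:** See Appendix A.2.

The search in part (a) does not know $H$, $\varepsilon$ or $N$. Taking $\varepsilon=H$ shows that it reaches the goal in $O(H)$ expansions, so it retains fast exploration. Part (b) widens the usual sampling interval of AO-RRT by one unit. A random control duration can be treated as one more action coordinate.

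Without smoothness, the search is still asymptotically optimal among plans with clearance.

**Proposition 3.** *In a stationary problem, suppose the simulator is valid and continuous on a neighborhood in $\mathbb R^{d+m}$ of each state–action pair of $\tau$, and $\tau$ ends in the interior of the goal. Then $\lim_NJ_N\ge J(\tau)$ almost surely.*

**Proof:** See Appendix A.2.

### 5.2 Extension to Value Estimates and Discounting

We may add a fixed estimate $V(s(n))$ to $\mathcal V(n)$ during selection. If its gradient is bounded and Lipschitz near $\tau$, the proofs of Theorems 1 and 2(a) apply Lemma 1 to $U=W_t-V$. Only $c$ changes.

Multiplying $R_t$ by $\gamma^t$ preserves regularity. For rewards in $[0,1]$, truncation at $H=\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon(1-\gamma)}\rceil$ loses at most $\varepsilon$. Corollary 1 then gives a bound that is polynomial in $1/(1-\gamma)$ and $1/\varepsilon$, with exponents independent of $\gamma$.

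### 5.3 Extension to Continuous Time

Consider $\dot x=f(x,u)$ on $[0,T]$, with return $J(u)=\int_0^TR(x,u)\,dt$. A measurable control with values in $A$ is *admissible* if its path stays in a free set $S_{\rm free}\subseteq S$ and ends in the goal. The simulator holds each action for time $h=T/H$.

**Theorem 3.** *Let $\bar u$ be a Lipschitz admissible control with path $\bar x$. Suppose that $\bar x$, $\bar u$ and $\bar x(T)$ keep a positive distance from the boundaries of $S_{\rm free}$, $A$ and $S_{\rm goal}$, and that $f$ and $R$ are $C^2$ near the curve $(\bar x,\bar u)$. For a suitable $H$, Transport-MCTS has $J_N\ge J(\bar u)-\varepsilon$ with probability at least $1-\beta$, where*

*(a) $N=\tilde O(\varepsilon^{-(1+2d+m/2)})$ in general;*

*(b) $N=\tilde O(\varepsilon^{-(2+3d+2m)/4})$ if $\bar u$ is optimal among all admissible controls.*

*Here $\tilde O$ hides logarithms of $1/\varepsilon$ and $1/\beta$, and constants depending on the problem and $\bar u$.*

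**Proof:** See Appendix A.3.

In contrast to the general construction of Deshpande and How (2026), this bound is polynomial in $1/\varepsilon$ and does not assume flatness. It does require a Lipschitz reference control, and its constants may grow exponentially with $T$.

## 6 Lower Bounds

### 6.1 All Planners

**Theorem 4.** *Let $S=[-1,1]^d$, $A=[-1,1]^m$ and $N\ge H\ge d+1$. Consider any randomized planner that makes at most $N$ simulator calls, at arbitrary times, states and actions. There is a finite-horizon problem with a $(\frac12,8,d,0)$-regular optimal plan on which, with probability at least $3/4$, the planner's output is suboptimal by at least*

$$c_1H(H/N)^{2/(d+m)} .$$

*Here $c_1>0$ depends only on $d$ and $m$.*

**Proof:** We use the hidden-bump method of global optimization (Nemirovski and Yudin, 1983), with an independent bump every $d+1$ steps. Details are in Appendix A.4.

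Together with Corollary 1, this shows that the minimax cost of $\varepsilon$-optimal planning in this class is

$$\Theta\big(H(H/\varepsilon)^{(d+m)/2}\big)$$

for all $H\ge d+1$ and $\varepsilon<\min(1,c_1)$. The hard problems have known linear dynamics and globally Lipschitz reward gradients. So neither these properties nor access to unvisited states improves the rate. The exponent in Theorem 2 is also optimal when $k=0$.

### 6.2 Volume-MCTS

Let $\mathbb B$ be the unit ball of $\mathbb R^6$. The state is a position with a clock, $(x,3t)\in\mathbb B\times\{0,3,\dots,3H\}$, starting at $(0,0)$. Action $a\in\mathbb B$ leads to $(a,3t+3)$ and earns $-|a|^2$. States with $t=H$ form the goal and have no successors.

The optimal value function is identically zero. Hence $\mathcal V(n)$ already includes the exact value-to-go.

We consider the version of Volume-MCTS analyzed by Schramm and Boularias: distribution (1) with Voronoi volumes, here with uniform actions. The coefficient $\lambda>0$ may depend arbitrarily on the history. We also allow $\lambda=\infty$, which gives RRT.

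**Theorem 5.** *There is an absolute constant $c_2>0$ such that, for $N\ge H\ge2$ and every schedule, Volume-MCTS satisfies*

$$J_N\le-c_2\,\frac{H\,N^{-3/(H-1)}}{\ln N}$$

*with probability at least $1-2/N$. In particular, it needs $e^{\Omega(H)}$ expansions to find a 1-optimal plan.*

**Proof:** Nodes with poor histories take Voronoi volume from nodes with good ones, and the weights in (1) cannot compensate. Appendix A.5 makes this precise with a first-moment bound on the branches of the tree.

Transport-MCTS finds a 1-optimal plan for this problem in $O(H^7)$ expansions, since the zero plan is $(1,2,1,0)$-regular. The separation does not come from expanding one depth at a time. If the pool is the whole tree and $y$ includes a uniform clock, the proof of Theorem 2(a) applies with $c/(H+1)$ in place of $c$, and gives $O(H^8)$.

## 7 Conclusion

State occupancy regularization can give a tree search both fast exploration and optimal convergence. With the reverse KL divergence, near-optimal planning can take exponential time in the horizon. With a quadratic transport cost, it takes the minimax number of simulator calls, under assumptions on a single tube.

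Our results are theoretical and concern deterministic dynamics. We do not claim optimality for the dependence on $k$, for the horizon dependence in stationary problems, or for the continuous-time exponents. Theorem 5 does not cover learned action proposals. Extending transport selection to stochastic dynamics remains open.

## A Proofs

### A.1 Progress along a Regular Plan

Fix a regular plan, and set

$$\rho=\frac{\delta}{12L^2\Gamma^2},\qquad\omega=2L\rho,\qquad\kappa=6L^2\Gamma^3,\qquad g_t(s)=F_t(s,0).$$

Selection can move the search to a nearby node at every step. We first show that these displacements do not accumulate. Define

$$X_0=\{s_0\},\qquad X_{t+1}=\bigcup_{x\in X_t}B_\omega(g_t(x)).$$

**Lemma 2.** *These sets are well defined, and $X_t\subseteq B_{2\Gamma\omega}(\bar s_t)$ for all $t\le H$.*

**Proof.** We use induction on $t$, noting that $2\Gamma\omega\le\delta$. A point of $X_t$ ends a sequence $x_u\in X_u$ with $|x_{u+1}-g_u(x_u)|\le\omega$. Put $e_u=x_u-\bar s_u$. For $u<t$, Taylor's inequality gives $e_{u+1}=\Lambda_ue_u+w_u$, where

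$$|w_u|\le\omega+\tfrac L2(2\Gamma\omega)^2=\omega(1+\delta/3)\le2\omega .$$

Since $e_0=0$, we have $e_t=\sum_{u<t}\Phi_{t,u+1}w_u$. Thus $|e_t|\le2\Gamma\omega$. ∎

If $t<H$, $x\in X_t$ and $s\in B_\rho(x)$, then $|s-\bar s_t|\le3\Gamma\omega\le\delta/2$ and $g_t(s)\in X_{t+1}$. For these states we can therefore define

$$W_H=0,\qquad W_t(s)=G_t(s,0)+W_{t+1}(g_t(s)).$$

Note that $W_0(s_0)=J(\tau)$.

**Lemma 3.** *For $x\in X_t$ and $s\in B_\rho(x)$, we have $|\nabla W_t(x)|\le2L\Gamma$ and*

$$W_t(s)\ge W_t(x)+\langle\nabla W_t(x),s-x\rangle-\kappa|s-x|^2 .$$

**Proof.** Let $o_t(s)=s$ and $o_{u+1}(s)=g_u(o_u(s))$. This orbit stays within $3\Gamma\omega$ of the plan. Hence $E_u=\partial g_u(o_u(s))-\Lambda_u$ has norm at most $3L\Gamma\omega\le1/(2\Gamma)$. The Jacobians $Q_u=\partial o_u(s)$ satisfy

$$Q_u=\Phi_{u,t}+\sum_{v=t}^{u-1}\Phi_{u,v+1}E_vQ_v .$$

Summing norms gives $\sum_u\|Q_u\|\le\Gamma+\frac12\sum_u\|Q_u\|$, so $\sum_u\|Q_u\|\le2\Gamma$. The chain rule now gives the gradient bound, at every $t$ and every point of $X_t$.

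Put $x_u=o_u(x)\in X_u$ and $z_u=o_u(s)-x_u$. Integrating the Jacobians along the segment from $x$ to $s$ gives

$$\sum_{u\ge t}|z_u|\le2\Gamma|s-x|.\tag{3}$$

The gradients $p_u=\nabla W_u(x_u)$ satisfy $p_H=0$ and $p_u=\nabla_sG_u(x_u,0)+\partial g_u(x_u)^\top p_{u+1}$. Taylor's inequality for $G_u$ and $g_u$ yields

$$G_u(x_u+z_u,0)-G_u(x_u,0)\ge\langle p_u,z_u\rangle-\langle p_{u+1},z_{u+1}\rangle-\tfrac L2(1+2L\Gamma)|z_u|^2 .$$

When we sum over $u$, the inner products telescope. By (3), the remainders total at most $\frac32L^2\Gamma\cdot4\Gamma^2|s-x|^2=\kappa|s-x|^2$. ∎

Call a node a *$t$-candidate* if its state is in $X_t$. In a finite-horizon problem we also require depth $t$. For $t=H$ we also require the state to be in the goal. Define the potential

$$\Psi_t(n)=\mathcal V(n)+W_t(s(n)).$$

The root is a $0$-candidate of potential $J(\tau)$. An $H$-candidate ends a plan whose return equals its potential.

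**Lemma 4.** *Let $t<H$ and $0<\eta\le1$. Suppose the pool contains a $t$-candidate $\ell$. Conditionally on the past, with probability at least $c\eta^{D/2}$, the next expansion creates a $(t+1)$-candidate of potential at least $\Psi_t(\ell)-\eta$.*

**Proof.** *Selection.* Let $x=s(\ell)$ and $p=\nabla W_t(x)$. Choose $j$ so that $r=2^{-j}\in(\rho/6,\rho/3]$. Then $3r\le\rho$, $\kappa\le1/(2r^2)$ and $|p|\le1/r$. By Lemma 3, we may use Lemma 1 with $U=W_t$.

Take $\zeta=r\sqrt\eta/4$. The ball $B_\zeta(x+r^2p/2)$ lies in $B_r(x)\subseteq S$. If the algorithm draws this $j$ and a sample in this ball, it selects a node $n$ with

$$s:=s(n)\in B_\rho(x),\qquad\Psi_t(n)\ge\Psi_t(\ell)-\eta/4 .$$

*Action.* Put $x^+=g_t(s)\in X_{t+1}$. For $|b|\le\rho/L$, we have

$$|F_t(s,b)-x^+|\le\rho,\qquad|F_t(s,b)-g_t(x)|\le\rho+L\rho\le\omega .$$

Thus $F_t(s,b)\in X_{t+1}$. Lemma 3 at $x^+$ and Taylor's inequality in $b$ give

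$$G_t(s,b)+W_{t+1}(F_t(s,b))\ge W_t(s)+\langle q,b\rangle-2\kappa L^2|b|^2,\tag{4}$$

where $q=\nabla_bG_t(s,0)+\partial_bF_t(s,0)^\top\nabla W_{t+1}(x^+)$. Here we used $L/2+L^2\Gamma\le\kappa L^2$. Also, $|q|\le L+2L^2\Gamma\le\kappa L^2$.

Let $\theta=\rho\sqrt\eta/(L\sqrt m)\le1$, and define

$$E=\Big\{b\in[0,\theta^2]^k\times[-\theta,\theta]^{m-k}:\ \sum_{i>k}q_ib_i\ge0\Big\}.$$

By symmetry, $|E|\ge\theta^{m+k}/2$. On $E$ we have $|b|^2\le\rho^2\eta/L^2$ and $\langle q,b\rangle\ge-m\kappa L^2\theta^2=-\kappa\rho^2\eta$. So the loss in (4) is at most $3\kappa\rho^2\eta\le\eta/8$.

The state $s$ is reachable because $n$ is in the pool. Hence every action in $\phi_t(s,E)$ is valid and creates the required candidate. This set of actions is compact. Its volume is at least $L^{-m}|E|$, since the inverse of $\phi_t(s,\cdot)$ is $L$-Lipschitz.

Multiplying the conditional probabilities of the three draws proves the lemma with

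$$c=\frac1{j(j+1)}\cdot\frac{|B_1|(\rho/24)^d}{|S|}\cdot\frac{(\rho/(L\sqrt m))^{m+k}}{2L^m|A|},\tag{5}$$

where $B_1$ is the unit ball of $\mathbb R^d$. ∎

### A.2 Convergence Rates

**Proof of Theorem 1.** Let $Y_t$ be the largest potential of a $t$-candidate once all nodes of depth $t$ have been created, or $-\infty$ if there is none. While $Y_t$ is finite, put $Z_t=(Y_t-Y_{t+1})_+$. Let $\eta_0=(cN_0)^{-2/D}$.

Apply Lemma 4 to the best $t$-candidate during each expansion of stage $t$. Conditionally on the earlier stages,

$$P(Z_t>\eta)\le(1-c\eta^{D/2})^{N_0}\le\exp\big(-(\eta/\eta_0)^{D/2}\big)\qquad(0<\eta\le1).$$

In particular, all $Z_t$ are defined and at most $1$, except with probability $He^{-cN_0}$.

Let $\tilde Z_t=Z_t$ if $Z_0,\dots,Z_t\le1$, and let $\tilde Z_t=0$ otherwise. Since $D\ge2$, we have $u^{D/2}\ge u-1$ for all $u\ge0$. So, conditionally on the earlier stages, $\tilde Z_t/\eta_0$ is stochastically dominated by one plus a standard exponential variable. The conditional expectation of $\exp(\tilde Z_t/(2\eta_0))$ is therefore at most $2\sqrt e\le e^{3/2}$. Iterating and applying Markov's inequality gives

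$$P\Big(\sum_t\tilde Z_t>\eta_0\big(3H+2\ln(1/\beta)\big)\Big)\le\beta .$$

Outside the two exceptional events, $J_N\ge Y_H\ge J(\tau)-\sum_t\tilde Z_t$ gives the claim. ∎

**Proof of Theorem 2.** (a) Put $\eta=\varepsilon/H$ and $p_*=c\eta^{D/2}$. Start with the root as the current candidate. Whenever the event of Lemma 4 occurs, count a success and replace the current candidate by the new node. After $H$ successes, the tree contains a plan of return at least $J(\tau)-\varepsilon$.

Until then, each expansion succeeds with conditional probability at least $p_*$. Since $Np_*\ge2H+8\ln(1/\beta)$, the Chernoff bound shows that the failure probability is at most

$$P\big(\operatorname{Bin}(N,p_*)<H\big)\le e^{-Np_*/8}\le\beta .$$

(b) The rewards of $\tau$ are nonpositive and each $G_u$ is $L$-Lipschitz, so $W_t\le LH$. The current candidate $\ell$ has potential at least $J(\tau)-H$. Therefore $\mathcal V(\ell)\in[-v_{\max},0]$.

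With probability $\rho^2/(24(v_{\max}+1))$, AO-RRT draws $v=\mathcal V(\ell)+r^2/2$ for some $r\in(\rho/6,\rho/3]$. Condition on such a $v$. By Proposition 2, the proof of Lemma 4 applies with this $r$. Thus (5) holds with $\rho^2/(24(v_{\max}+1))$ as its first factor. Since $v_{\max}\ge1$, the argument of part (a) proves the claim. ∎

**Proof of Proposition 3.** Fix $\eta\in(0,1]$. Choose $\delta_H>0$ with $B_{\delta_H}(\bar s_H)\subseteq S_{\rm goal}$. Working backward, choose $\delta_t>0$ so that every pair in $B_{2\delta_t}(\bar s_t)\times B_{\delta_t}(\bar a_t)\subseteq S\times A$ is valid, leads into $B_{\delta_{t+1}}(\bar s_{t+1})$, and earns at least $R(\bar s_t,\bar a_t)-\eta$.

Suppose a node $\ell$ lies in $B_{\delta_t}(\bar s_t)$. Apply Lemma 1 with $U=0$, $p=0$, a dyadic $r\le\delta_t/3$, and $\zeta=r\sqrt\eta/2$. At every later expansion, with probability bounded away from zero, the search creates a node in $B_{\delta_{t+1}}(\bar s_{t+1})$ of value at least $\mathcal V(\ell)+R(\bar s_t,\bar a_t)-2\eta$. So this eventually happens almost surely.

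Induction gives $\lim_NJ_N\ge J(\tau)-2H\eta$. Now let $\eta\to0$ along a sequence. ∎

### A.3 Continuous Time

**Proof of Theorem 3.** Throughout, $h$ is small and constants do not depend on $h$. Let $u_h$ hold the action $\bar a_t=\bar u(th)$ during step $t$, and let $\bar s_t$ be its states at the grid times. Then $\|u_h-\bar u\|_\infty=O(h)$.

By Grönwall's inequality, solutions whose initial state and control are uniformly close to the reference stay close to it. Along such solutions, the first and second variational equations have bounded coefficients. Hence there are $\delta_1>0$ and $K\ge1$ with the following properties.

1. From $s\in B_{\delta_1}(\bar s_t)\subseteq S$, the actions $\bar a_t,\dots,\bar a_{H-1}$ are valid and end in the goal. Their return $W_t(s)$ has first and second derivatives bounded by $K$.
2. Transitions on $B_{\delta_1}(\bar s_t)\times B_{\delta_1}(\bar a_t)$ are valid. The one-step reward and the displacement $\mathcal T_t(s,a)-s$ have first and second derivatives bounded by $Kh$.
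3. We have $J(u_h)\ge J(\bar u)-Kh$. If $\bar u$ is optimal, then $J(u_h)\ge J(\bar u)-Kh^2$.

For property 3, consider $\sigma\mapsto J(\bar u+\sigma(u_h-\bar u)/h)$. On a fixed interval about zero, these controls are admissible and the function has bounded first and second derivatives. If $\bar u$ is optimal, the first derivative vanishes at zero. Evaluate at $\sigma=h$.

Define $\Psi_t=\mathcal V+W_t$ as before. We construct nodes $\ell_t$ of depth $t$ with $e_t:=|s(\ell_t)-\bar s_t|\le\delta_1/4$, starting at the root. Let $r\le\min(\delta_1/12,1/(2K))$ be dyadic, and let $\zeta\le r/2$ and $\theta\le\delta_1$.

Lemma 1 applies to $\ell_t$ with $U=W_t$. On its event, the selected state is $s=s(\ell_t)+z_t\in B_{\delta_1/2}(\bar s_t)$. For $|b|\le\theta$, the action $\bar a_t+b$ leads into $B_{\delta_1}(\bar s_{t+1})$. By properties 1 and 2, the function

$$b\mapsto R_t(s,\bar a_t+b)+W_{t+1}(\mathcal T_t(s,\bar a_t+b))$$

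has Hessian $O(h)$. It is therefore at least $W_t(s)-O(h\theta^2)$ on half of $B_\theta(0)$.

So each expansion, with probability $p_*=\Omega(\zeta^d\theta^m/\ln^2(1/r))$, creates a node $\ell_{t+1}$ with

$$\Psi_{t+1}(\ell_{t+1})\ge\Psi_t(\ell_t)+\frac{|z_t|^2}{4r^2}-\frac{4\zeta^2}{r^2}-O(h\theta^2)\tag{6}$$

and $e_{t+1}\le(1+Kh)(e_t+|z_t|)+Kh\theta$. Iterating the latter inequality gives

$$e_{t+1}\le \exp(KT)\Big(\sum_{u\le t}|z_u|+KT\theta\Big).\tag{7}$$

Take $N_0=\lceil p_*^{-1}\ln(H/\beta)\rceil$. All stages then succeed with probability at least $1-\beta$, provided (7) keeps $e_{t+1}\le\delta_1/4$.

(a) Take $r\in(c_0h/2,c_0h]$ for a small constant $c_0$, with $\zeta=rh$ and $\theta=\sqrt h$. Then $\sum_u|z_u|\le3c_0T$, so (7) closes the induction. By (6) and property 3, the total loss is $O(h)$. The budget is $\tilde O(h^{-1-2d-m/2})$. Choose $h$ of order $\varepsilon$.

(b) Take $r$ constant, $\zeta=rh^{3/2}$ and $\theta=h$. We already know that $e_{t+1}\le\delta_1$. By property 1, $\Psi_{t+1}(\ell_{t+1})$ is the return of an admissible control, so it is at most $J(\bar u)$.

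Summing (6) and using property 3 gives $\sum_{u\le t}|z_u|^2=O(h^2)$. By Cauchy–Schwarz, $\sum_{u\le t}|z_u|=O(\sqrt h)$, so (7) again closes the induction. The total loss is $O(h^2)$, and the budget is $\tilde O(h^{-1-3d/2-m})$. Choose $h$ of order $\sqrt\varepsilon$. ∎

### A.4 The Minimax Lower Bound

**Proof of Theorem 4.** *Construction.* Let $s_0=0$ and $S_{\rm goal}=S$, and let all transitions be valid. The next state consists of the first $d$ coordinates of $z=(a,s)\in\mathbb R^{d+m}$.

Put $B=\lfloor H/(d+1)\rfloor$ and $t_i=i(d+1)-1$ for $1\le i\le B$. The vector $z_{t_i}$ consists of the first $d+m$ coordinates of $(a_{t_i},\dots,a_{t_i-d})$. These blocks of actions are disjoint, so a plan can choose the vectors $z_{t_i}$ independently.

Let $K=\lceil(32(N/B+1))^{1/(d+m)}\rceil$. Divide $[-\frac12,\frac12]^{d+m}$ into $P=K^{d+m}$ equal cubes, and put $w=1/(2K)$. Draw independent uniform cube centers $\xi_1,\dots,\xi_B$. The reward is zero at all times other than the $t_i$, where it is

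$$R_{t_i}(z)=w^2\big(1-|z-\xi_i|^2/w^2\big)_+^2 .$$

Its gradient is bounded by $1$ and is $8$-Lipschitz.

A plan with all action coordinates in $[-\frac12,\frac12]$ visits every $\xi_i$ and earns the optimal return $Bw^2$. The state Jacobian has norm at most $1$, and its $d$-th power vanishes. With $\phi_t(s,b)=\bar a_t+b$, this plan is $(\frac12,8,d,0)$-regular.

*Counting.* Treat the $B$ vectors $z_{t_i}$ of the output plan as additional queries. Say that bump $i$ is found when a query at time $t_i$ lies in the interior of its cube, and reveal $\xi_i$ at that moment. Until then, $\xi_i$ is conditionally uniform on the cubes not yet queried at time $t_i$.

Each of the first $\lfloor P/2\rfloor$ queries at time $t_i$ finds the bump with conditional probability at most $2/P$. At most $2(N+B)/P$ indices receive more than $P/2$ queries. The expected number of bumps found is thus at most $4(N+B)/P\le B/8$.

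By Markov's inequality, fewer than $B/2$ are found with probability at least $3/4$. The output then loses at least $Bw^2/2=B/(8K^2)$. Some fixed choice of centers has the same property. Since $B\ge H/(2(d+1))$ and $K=O((N/H)^{1/(d+m)})$, the theorem follows. ∎

To obtain stationary problems, fix $H=d+1$. Place the states of time $t$ in the translate of $S$ by $3t$ along the first axis, and make the last translate a goal with no successors. Subtract $1$ from every reward. The same argument gives a loss of $\Omega(N^{-2/(d+m)})$ with nonpositive rewards.

### A.5 The Lower Bound for Volume-MCTS

**Proof of Theorem 5.** Write $\Delta(n)=-\mathcal V(n)\in[0,H]$. The *rank* of a node is its order of creation among nodes of the same depth. Let $v(n)$ be the normalized volume of its Voronoi cell in $\mathbb B$, computed among nodes of that depth.

*Step 1: selection probabilities.* The layers of the state space have diameter $2$ and are spaced $3$ apart. A sample in an occupied layer has its nearest node in that layer. A sample in an empty layer has its nearest node in the deepest occupied layer. Hence $\operatorname{Vol}(n)$ equals $v(n)$ times a factor that depends only on the depth of $n$.

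The root has positive volume and value zero, so $\alpha>0$ in (1). Given the past, and given that the selected node has depth $t\ge1$, the probability of selecting $n$ is

$$\frac{v(n)/(\alpha+\Delta(n))}{\sum_{n'}v(n')/(\alpha+\Delta(n'))}\le v(n)\frac{\alpha+H}{\alpha+\Delta(n)}\le\frac{Hv(n)}{\Delta(n)},\tag{8}$$

where the sum is over nodes of depth $t$. The final bound also holds for $\lambda=\infty$.

*Step 2: cells are small.* Each action is drawn after its parent is selected. The positions at each depth, in order of rank, are therefore an initial segment of an independent uniform sequence in $\mathbb B$.

Consider the first $i\le N$ points of this sequence, and define $h$ by $(h/2)^6=8\ln N/i$. Suppose $h\le1$. A maximal $h$-separated subset of $\mathbb B$ has at most $(3/h)^6$ points. The ball of radius $h$ about each covers at least a fraction $(h/2)^6$ of $\mathbb B$. So all these balls contain a sample, except with probability at most $(3/h)^6N^{-8}\le3N^{-7}$.

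In that case, every point of $\mathbb B$ is within $2h$ of a sample. Every cell then has normalized volume at most $(2h)^6=C_0\ln N/i$, where $C_0=2^{15}$. This bound is trivial if $h>1$. A union bound over depths and $i$ shows that, with probability at least $1-1/N$,

$$v(n)\le\frac{C_0\ln N}{\operatorname{rank}(n)}\tag{9}$$

for all nonroot nodes throughout the search.

*Step 3: one branch.* Fix ranks $i_1,\dots,i_H\le N$. Let $\mathcal E_t$ be the event that the nodes of these ranks at depths $1,\dots,t$ are created within $N$ expansions and form a branch, with each nonroot parent satisfying (9) when its child on the branch is created. Let $\Delta_t$ be the loss of the node at depth $t$.

Reveal each expansion in three parts: the parent's depth, the parent, and the action. The node of depth $t+1$ and rank $i_{t+1}$ is created when depth $t$ is drawn for the $i_{t+1}$-th time. Apply (8) at this stopping time. For a uniform action, $|a|^2$ has density $3w^2$ on $[0,1]$. So for every measurable $g\ge0$,

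$$E[\mathbf 1_{\mathcal E_{t+1}}g(\Delta_{t+1})]\le\frac{C_0H\ln N}{i_t}\,E\Big[\frac{\mathbf 1_{\mathcal E_t}}{\Delta_t}\int_0^\infty g(\Delta_t+w)\,3w^2\,dw\Big].$$

On $\mathcal E_1$, the sub-probability density of $\Delta_1$ is at most $3x^2$. Moreover,

$$\int_0^xz^{2t-1}\,3(x-z)^2\,dz=\frac{6x^{2t+2}}{2t(2t+1)(2t+2)}\le\frac{x^{2t+2}}{t^3}.$$

By induction, the sub-probability density of $\Delta_H$ on $\mathcal E_H$ is at most

$$\frac{3x^{2H}}{((H-1)!)^3}\prod_{t=1}^{H-1}\frac{C_0H\ln N}{i_t}.$$

*Step 4: all branches.* Integrate over $[0,\varepsilon]$ and sum over all ranks. We use $\sum_{i\le N}1/i\le3\ln N$ and $(H-1)!\ge(H/e)^{H-1}$. The probability that (9) holds throughout and $J_N\ge-\varepsilon$ is at most

$$N\,\frac{(3C_0H\ln^2N)^{H-1}\varepsilon^{2H+1}}{((H-1)!)^3}\le N\varepsilon^3\Big(\frac{3e^3C_0\,\varepsilon^2\ln^2N}{H^2}\Big)^{H-1}.$$

Set $c_2=(3e^3C_0)^{-1/2}$ and $\varepsilon=c_2HN^{-3/(H-1)}/\ln N$. Then $\varepsilon\le N$, and the right side is at most $N^4N^{-6}\le1/N$. Adding the failure probability from Step 2 proves the stated bound.

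Finally, suppose $N\le e^{c_3H}$. Then $\varepsilon\ge c_2e^{-6c_3}/c_3$, which exceeds $1$ for a sufficiently small absolute constant $c_3$. ∎
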